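# Rate of convergence of least squares estimates with a growing Lipschitz constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the least squares regression estimate over all functions on $[0,1]^d$ with Lipschitz constant at most $M_n$. For $d\ge4$, uniform design, Gaussian errors and a regression function which is Hölder continuous with exponent $p$, we bound its expected $L_2$ error by $M_n^2n^{-2/d}+(M_nn^{1/d})^{-p}$, up to a logarithmic factor. A suitable choice of $M_n$ gives the rate $n^{-4p/(d(p+2))}$, which is the minimax rate if $d=4$. In this model the result improves the rate of Beliakov and Kohler (2005) by a power of $n$ for all $d\ge4$ and $0<p\le1$. For $p=1$ it gives $n^{-4/(3d)}$, whereas the estimate which uses the true Lipschitz constant has the exact worst-case rate $n^{-1/d}$.

**Key words:** Least squares, Lipschitz regression, rate of convergence, optimal transport, stochastic homogenization.

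**AMS Classification:** 62G08, 62G20, 60D05.

# 1 Introduction

This paper is concerned with least squares estimation of a regression function under a bound $M_n$ on the Lipschitz constant. The estimate has a single smoothing parameter and can be computed exactly by quadratic programming. For regression functions which are Hölder continuous with exponent $p\in(0,1]$ and for $d\ge2$, Beliakov and Kohler (2005, Theorem 2) obtained, up to a logarithmic factor, the rate
$$n^{-\frac{p(d+2)}{d(2p+d)}}.\tag{1}$$
For $d>2$ this is slower than the minimax rate $n^{-2p/(2p+d)}$ of Stone (1982).

Such a gap is typical of classes with a divergent entropy integral, cf. Birgé and Massart (1993). For $p=1$ and a fixed Lipschitz constant it is now known to be real. Wang (2026, Theorem 2) showed that for $d\ge3$ the worst-case risk has exactly the order $n^{-1/d}$ given by (1), even for uniform design and Gaussian errors, and even if the constant slightly exceeds the true one. Peng (2026) proved the corresponding result in the supremum norm. The loss is caused by the bias, cf. Kur, Putterman and Rakhlin (2023). It can be avoided by changing the estimate, e.g., by binning the data (Wang (2026)) or by restricting the class of functions (Balázs (2026)).

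In this paper we keep the estimate and let $M_n$ grow faster than approximation of the regression function requires. We show that for $d\ge4$ the estimate then has the bias of a smoother with bandwidth $(M_nn^{1/d})^{-1/2}$, and that fitting the noise costs only the square of the usual term $M_nn^{-1/d}$. For $p=1$ the resulting exponent $4/(3d)$ is the one found by Green, Balakrishnan and Tibshirani (2021) for a linear estimate, graph Laplacian smoothing.

The proof rests on two observations. First, adding a slowly varying regression function has almost the same effect on the optimal value as a small data-dependent displacement of the design points. Second, the optimal value is convex in the errors and almost concave in the design points, while a displacement of a point can be imitated in expectation by a change of its error. This yields a variance inequality (Lemma 5) which controls the displacement.

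Several other ideas are borrowed. The bias is viewed as the gradient of a concave optimal value in Wang (2026). Duality and averaging of translated fits are used for convex regression in Cheng and Zhang (2026). Shifting a random environment to obtain curvature bounds is related to Bakhtin and Dow (2023). The iteration in Lemma 4 follows the scheme of Avellaneda and Lin (1987) and Armstrong and Smart (2016); see Goldman, Koch and Trevisan (2026) for related bounds on edge lengths in random matching.

Section 2 contains the results. Section 3 introduces an auxiliary problem, and Section 4 contains the proofs.

# 2 Definition and analysis of the estimate

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed, with regression function $m$. We write $|\cdot|$ for the Euclidean norm and $Lip(M)$ for the functions with Lipschitz constant at most $M$. The estimate $m_n$ is any measurable minimizer of
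$$\frac1n\sum_{i=1}^n|f(X_i)-Y_i|^2\quad\text{over}\quad\mathcal F_n=\{f\in Lip(M_n):\|f\|_\infty\le\beta_n\}.$$

**Theorem 1** *Let $d\ge4$, $0<p\le1$ and $M,L,\sigma>0$. Let $X$ be uniformly distributed on $[0,1]^d$, let $Y-m(X)$ be $N(0,\sigma^2)$-distributed and independent of $X$, and assume*
$$|m(x)|\le L,\qquad|m(x)-m(z)|\le M|x-z|^p\qquad(x,z\in[0,1]^d).$$
*There are $c_1,c_2,n_0$, depending only on $d,p,M,L,\sigma$, such that for $n\ge n_0$, $2L\le\beta_n\le\infty$ and*
$$c_1n^{\frac{1-p}{d(1+p)}}\le M_n\le n^{1/d}(\log n)^{-c_1}\tag{2}$$
*we have*
$$\mathbf E\int_{[0,1]^d}|m_n(x)-m(x)|^2dx\le(\log n)^{c_2}\Big(M_n^2n^{-2/d}+(M_nn^{1/d})^{-p}\Big).$$

Balancing the two terms gives the following rate.

**Corollary 1** *For $M_n=n^{(2-p)/(d(2+p))}$ the expected $L_2$ error in Theorem 1 is at most*
$$2(\log n)^{c_2}\,n^{-\frac{4p}{d(p+2)}}.$$

This is faster than (1) for all $d\ge4$ and $0<p\le1$. For $d=4$ the exponent equals $2p/(2p+4)$, so the estimate is minimax optimal up to the logarithmic factor.

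**Remark 1.** For $p<1$ Theorem 1 also covers the choice $M_n\asymp n^{(1-p)/(2p+d)}$ of Beliakov and Kohler (2005). If (1) is written as $n^{-\kappa}$, it improves their rate for this choice to
$$n^{-2\kappa}+n^{-\kappa-\frac{p(1-p)(d-2)}{d(2p+d)}}.$$

**Remark 2.** The bound (1) holds for every bounded design and sub-Gaussian errors, whereas Theorem 1 needs uniform design and Gaussian errors. On the other hand, it allows $\beta_n=\infty$. It does not cover $d=3$, and for $d\ge5$ we prove no matching lower bound.

# 3 An auxiliary maximization problem

## 3.1 Rescaling

We may assume that $\sigma=1$ and that $n$ is large. The letters $c,C$ denote positive constants, and $K$ denotes a fixed power of $\log n$. All three may change from line to line. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$, and "w.h.p." means outside an event of negligible probability. The random variables whose expectations we estimate have second moments bounded by a power of $n$, so such events can be discarded.

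Set
$$\ell=n^{1/d},\qquad D=[0,\ell]^d,\qquad\lambda=M_n/\ell,\qquad h=(M_n\ell)^{-1/2}=\lambda^{-1/2}/\ell .$$
The *data points* $x_i=\ell X_i$ carry the *marks* $\xi_i=Y_i-m(X_i)$. We put $\mu=\sum_i\xi_i\delta_{x_i}$ and $\mu(u)=\int u\,d\mu$. The sample is a marked Poisson process of intensity one, conditioned on an event of probability at least $c/\sqrt n$. Hence statements which hold w.h.p. may be proved for the Poisson process.

Let $\varphi_b$ be a smooth radial mollifier of radius $b$. Extend $m$ to $\mathbb R^d$ with the same $L$ and $M$, and put
$$\theta^*=m(\cdot/\ell)/\lambda,\qquad\theta=\theta^**\varphi_{\lambda^{-1/2}},\qquad v=\sqrt\lambda+Ch^p/\sqrt\lambda .$$
If $C$ and then $c_1$ are large enough, (2) gives
$$|\theta-\theta^*|\le v/\sqrt\lambda,\quad|\nabla\theta|\le v\le\tfrac14,\quad|\nabla^2\theta|\le v\sqrt\lambda,\quad1/\ell\le h\le v^2.\tag{3}$$
Theorem 1 asserts that the risk is at most $K\lambda v^2$.

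The dyadic subcubes of $D$ with side in $(1,2]$ are called *cells*. Their centers are called *nodes*, and data points and nodes together are called *sites*. We write $\|w\|^2=\sum_zw(z)^2$, where $z$ runs over the nodes, and $\|\cdot\|_2$ for the norm of $L_2(D)$. W.h.p.
$$\sum_{x_i\in Q}(1+|\xi_i|)\le\log^2n\quad\text{for every cell }Q,\tag{4}$$
and every dyadic cube with side $\rho_0\in[\log^2n,2\log^2n)$ contains $(1\pm\log^{-2}n)\rho_0^d$ data points. On this event the quantities
$$n+\|w\|^2,\qquad n+\|w\|_2^2,\qquad n+\sum_iw(x_i)^2\qquad(w\in Lip(2))\tag{5}$$
agree up to a factor $K$. The first two always agree up to a factor $C$.

## 3.2 The problem and its dual

Let $\theta_\pm=\pm\theta$ and $\theta_0=0$. For $\tau\in\{-,0,+\}$ define
$$F_\tau=\max_{u\in Lip(1)}\Big\{\mu(u)-\frac\lambda2\|u-\theta_\tau\|^2\Big\}.$$
This is a convex function of the marks, and it does not depend on the position of a point with mark zero. Let $u_\tau$ be a maximizer, $w_\tau=u_\tau-\theta_\tau$ and $\nu_\tau=\lambda\sum_zw_\tau(z)\delta_z$. Optimality means
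$$(\mu-\nu_\tau)(u-u_\tau)\le0\qquad(u\in Lip(1)).\tag{6}$$

Call a pair of sites $(x,y)$ *tight* for $u$ if $u(x)-u(y)=|x-y|$. By (6) and Kantorovich–Rubinstein duality there is a measure $\gamma_\tau$ on the tight pairs of $u_\tau$ whose marginals are the positive and the negative part of $\mu-\nu_\tau$. For all $u\in Lip(1)$ and all $\theta'$,
$$\mu(u)-\frac\lambda2\|u-\theta'\|^2\le\int|x-y|\,d\gamma_\tau+\nu_\tau(\theta')+\frac\lambda2\|w_\tau\|^2,\tag{7}$$
with equality for $u=u_\tau$, $\theta'=\theta_\tau$. The inequality persists if the data points are moved while $w_\tau$, $\nu_\tau$ and the weights of $\gamma_\tau$ are kept. So its right-hand side touches $F_\tau$ from above as a function of the positions.

The bias will be controlled by
$$S=(\nu_--\nu_+)(\theta)=\int(\theta(x)-\theta(y))\,d(\gamma_+-\gamma_-).$$

**Proposition 1** *Let $\mathrm{sl}(x,y)=|x-y|-u_0(x)+u_0(y)\ge0$. Then*
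$$2F_0-F_+-F_-\le S,\qquad\sum_\pm\Big(\int\mathrm{sl}\,d\gamma_\pm+\lambda\|w_\pm-u_0\|^2\Big)\le S .$$
*W.h.p. all atoms of $\mu-\nu_\pm$ are at most $K$ in absolute value.*

**Proof.** Inequality (7) with $\theta'=0$ gives $F_0\le F_\pm\mp\nu_\pm(\theta)$. By (6) for $\tau=0$,
$$\int\mathrm{sl}\,d\gamma_\pm=(\mu-\nu_\pm)(u_\pm-u_0)\le\pm(\nu_0-\nu_\pm)(\theta)-\lambda\|w_\pm-u_0\|^2 .$$
Summing over the signs proves both inequalities.

Let $y(k)=\sum_z(w_\tau(z)-k)_+$. Taking $u=\min(u_\tau,\theta_\tau+k)$ in (6) and using (4) gives $\lambda k\,y(k)\le y(k-C)\log^2n$. Since $\frac\lambda2\|w_\tau\|^2\le\mu(w_\tau)$, $y(0)$ is bounded by a power of $n$. Iteration yields $w_\tau\le2\lambda^{-1}\log^2n+C\log n$ at all nodes. The lower bound is symmetric. $\square$

The next proposition expresses approximate concavity in the positions.

**Proposition 2** *Let $E\subset\mathbb R^d$, let $\alpha:E\to\mathbb R^d$ have finite support, and let $\mathrm{nn}(y)$ be the distance from $y$ to $E\setminus\{y\}$. For $u^+,u^-\in Lip(1)$ there is $u\in Lip(1)$ such that, with $0/0=0$,*
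$$\Big|u(y)-\frac{u^+(y+\alpha(y))+u^-(y-\alpha(y))}2\Big|\le e(y):=\frac{4|\alpha(y)|^2}{|\alpha(y)|+\mathrm{nn}(y)}\qquad(y\in E).$$

**Proof.** Denote the average by $f(y)$. For $z=x-y\ne0$ and $b=\alpha(x)-\alpha(y)$ we have
$$|f(x)-f(y)|\le\sqrt{|z|^2+|b|^2}\le|z|+\frac{|b|^2}{|b|+|z|}\le|z|+e(x)+e(y).$$
Take $u=\inf_{y\in E}(f(y)+e(y)+|\cdot-y|)$. $\square$

# 4 Proofs

We begin with the fit to pure noise. This is the essential use of $d\ge4$.

**Lemma 1** *W.h.p. $\|u_0\|^2\le Kn$.*

**Proof.** We use the Poisson process on $D$. Let $A$ be a large power of $\log n$, and put
$$G(g)=\max\Big\{\sum_i(\xi_i+g(x_i))u(x_i)-\frac\lambda2\|u\|^2:\ u\in Lip(1),\ \|u\|^2\le A^2n\Big\}.$$
Halve $D$ repeatedly, taking the coordinates in turn, until cubes of side $\rho_0$ are reached. Consider a stage at which the boxes $B$ have diameter $r$. Let $\mathcal H$ be the space of functions which take values $c_B$ and $-c_B$ on the two halves of each $B$. We claim that w.h.p., for all stages and all $g\in\mathcal H$ with $|g|\le1$,
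$$G(g)-G(0)\le Cr^2\|g\|_2^2+C\|g\|_\infty\|g\|_2A\sqrt n+KAnr^{-d/2},\tag{8}$$
where $K$ does not depend on $A$.

First we bound the expectation. Let $x\in[-r_1,r_1]$ be the centered coordinate along which $B$ is halved. Consider the process with marks $t_i=\xi_i+g(x_i)\,\mathrm{sgn}\,\xi_i'$, where the $\xi_i'$ are independent standard normal. Relative to its intensity, the process with marks $\xi_i\pm g(x_i)$ has intensity $1\pm b\,\mathrm{sgn}\,x$, where $b=\tanh(c_Bt)$. It is therefore obtained by applying the inverse of $x\mapsto x\mp\alpha(x)$, where $\alpha(x)=b(r_1-|x|)$. This inverse differs from $x\pm\alpha(x)$ by at most $b^2r$.

Apply Proposition 2 to the set of sites, with $\alpha=0$ at the nodes, so that the constraint on $\|u\|$ is preserved. We have $|b|\le|c_Bt|$, the mean of $1/\mathrm{nn}$ over $B$ is bounded, and $\mathbf EG(g)=\mathbf EG(-g)$. Hence $\mathbf EG(g)$ exceeds the expected maximum for the marks $t_i$ by at most $Cr^2\|g\|_2^2$. By Jensen's inequality the latter does not decrease if $\mathrm{sgn}\,\xi_i'$ is replaced by $\sqrt{\pi/2}\,\xi_i'$. The marks are then distributed as $(1+\pi g(x_i)^2/2)^{1/2}\xi_i$. Replacing them by $\xi_i$ costs at most
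$$\mathbf E\sup_u\sum_ig(x_i)^2|\xi_iu(x_i)|\le C\|g^2\|_2A\sqrt n .$$
This accounts for the first two terms of (8).

For the fluctuations we use the convex distance inequality of Talagrand (1995). Let $G$ be a function of independent variables $\omega_z$ such that $G(\omega)-G(\omega')\le\sum_{z:\omega_z\ne\omega'_z}c_z(\omega)$, where $\sum_zc_z(\omega)^2\le s^2$. Then $\mathbf P\{|G-\mathbf EG|>t\}\le Ce^{-ct^2/s^2}$. Conditionally on (4) the cells are independent, and we can take $c_z=C(1+|u(z)|)\log^2n$, where $u$ is the maximizer. Thus $s\le KA\sqrt n$. A union bound over the $n^{Cn/r^d}$ functions with coefficients in $n^{-2}\mathbb Z$ proves (8).

Now let $u$ be the maximizer in $G(0)$ and $\Pi u$ its $L_2$ projection onto $\mathcal H$. Put $y=\|\Pi u\|_2$, $\eta=\log^{-2}n$ and $g=\eta r^{-2}\Pi u$, so that $|g|\le\eta/r$. The counts in the cubes of side $\rho_0$ give
$$G(g)-G(0)\ge\sum_ig(x_i)u(x_i)\ge\int gu-C\|g\|_2(\eta A+\rho_0)\sqrt n .$$
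Together with (8) this yields
$$y^2\le C\eta y^2+Cy(\eta A+\rho_0)\sqrt n+KAnr^{2-d/2}.$$
Since $d\ge4$, we get $y^2\le C((\eta A+\rho_0)^2+KA)n$.

Let $\bar u$ be the mean of $u$ over the nodes. Comparison with $u-t\bar u$, $t\downarrow0$, shows $|\bar u|\le C|\mu(1)|/(\lambda n)\le1$ w.h.p., because $\lambda\ge n^{-1/4}$. Summation over the $O(\log n)$ stages gives
$$\|u\|^2\le C\log n\,((\eta A+\rho_0)^2+KA)\,n<A^2n$$
if $A$ is large enough. So the constraint on $\|u\|$ is inactive, and $u=u_0$ at the nodes. $\square$

The next three lemmas show that few tight pairs are long. Let $\mu$ come from the Poisson process on $\mathbb R^d$. For a cube $Q$ of side $s$ and $|q|<1$ put
$$N_Q(q)=\max\{\mu(w):w=0\text{ off }Q,\ q\cdot x+w\in Lip(1)\},$$
$$\Psi_s(q)=s^{-d}\,\mathbf EN_Q(q),\qquad\Psi=\sup_s\Psi_s .$$
Each $\Psi_s$ is nonnegative and concave. Admissible functions on disjoint cubes can be added. Packing a large cube with small, possibly rotated, cubes therefore shows that $\Psi_s\to\Psi$ and that $\Psi$ is radial. We set
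$$\epsilon=\log^{-8}n,\quad a=\epsilon^{-2d-4},\quad\delta=a^{-2},\quad s=a^5,\quad b=a^{10},$$
and from now on $\bar u=(1-\delta)\,u*\varphi_b$. By $B_r$ we denote the closed ball of radius $r$ about the origin.

**Lemma 2** *(a) $\Psi$ is bounded and $\Psi(q)+c|q|^2$ is concave. In particular $\Psi$ extends continuously to $|q|\le1$.*

*(b) W.h.p. the following holds for every node taken as origin and every integer $r\in[2a^{12},\ell]$. We have $|\mu|(B_r)\le Cr^d$. For every $u\in Lip(1)$ with $|u(0)|\le2r$ there is $u^\sharp\in Lip(1)$ with $|u^\sharp-u|\le C\delta r$ on $B_r$ such that, for all integers $t\in[r/2,r]$,*
$$\int_{B_t}u\,d\mu\le\int_{B_t}\Psi(\nabla\bar u)+\frac{Cr^d}a,\qquad\int_{B_t}u^\sharp d\mu\ge\int_{B_t}\Psi(\nabla u)-\frac{Cr^d}a .$$

**Proof.** For the moment let $a\ge2$ be arbitrary. Let $B$ be a ball or cube about the origin with diameter of order $r\ge a^{12}$. Suppose that $G$ depends only on the points in $B$ and changes by at most $y|\xi|$ when a point with mark $\xi$ is added. Bernstein's inequality for the martingale which reveals unit cubes gives
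$$\mathbf P\{|G-\mathbf EG|>Cy(\sqrt{|B|z}+z)\}\le2e^{-z}.\tag{9}$$
The same holds for any cube of side at least one.

The class $\mathcal L=\{u\in Lip(1):|u(0)|\le2r\}$ has uniform $y$-nets on $B$ of logarithmic size $C(r/y)^d$ for $y\le r$. Chain over dyadic $y\in[a,r]$, using (9) with $z=C(r/y)^d+r$. For any fixed $\mathcal N\subset\mathcal L$ with $\log|\mathcal N|\le C(r/a)^d$ this shows
$$\max_{f\in\mathcal N}\Big|\int_Bf\,d\mu\Big|\le Cr^d/a\tag{10}$$
with probability at least $1-Ce^{-r/2}$.

*Upper bound.* For $f\in Lip(1)$ let $\Gamma_B^y(f)$ be the expectation of
$$\sup\Big\{\int_Bw\,d\mu:\ |w|\le y,\ f+w\in Lip(1)\Big\}.$$
By truncation it is enough to require $|w|\le y$ on $B$. The function $\Gamma$ is concave in $f$ and subadditive in $B$. Translation of $f$ by $x$ changes it by at most $Cy|x|r^{d-1}$. If $|f-f'|\le y'$ on $B$, then $\Gamma_B^y(f)\le\Gamma_B^{y+y'}(f')$, since $\mu$ is centered.

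Applying (9) and (10) to an $a$-net, and then Jensen's inequality, we get for all $u\in\mathcal L$ simultaneously
$$\int_Bu\,d\mu\le\Gamma_B^{2a}(u)+Cr^d/a\le\Gamma_B^{2a}(u*\varphi_b)+Cr^d/a .$$
On a cube $Q$ of side $s$, the function $u*\varphi_b$ is within $Cs^2/b=C$ of its tangent at any point of $Q$. Let $q$ be the slope of this tangent. If $|w|\le Ca$ and $q\cdot x+w\in Lip(1)$, then $(1-\delta)w$, truncated at $\pm\delta\,\mathrm{dist}(\cdot,Q^c)$, is admissible for $N_Q((1-\delta)q)$. Hence
$$s^{-d}\,\Gamma_Q^{2a}(u*\varphi_b)\le\Psi_s((1-\delta)q)+C\delta a+Ca^2/(\delta s).$$
Average over the point of tangency and sum over a grid of cubes. Those meeting $\partial B$ contribute at most $Cas\,r^{d-1}$, so
$$\int_Bu\,d\mu\le\int_B\Psi_s(\nabla\bar u)+Cr^d/a .\tag{11}$$
This proves the first inequality in (b).

Apply (11) to a cube $B$ and $u=q\cdot x+w$, where $w$ attains $N_B(q)$. The mean of $\nabla\bar u$ over $B$ is $(1-\delta)q+O(b/r)$. Using Jensen's inequality, taking expectations and letting $r\to\infty$, we obtain
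$$\Psi(q)\le\Psi_s((1-\delta)q)+C/a .\tag{12}$$
The case $a=2$ shows that $\Psi$ is bounded.

*Uniform concavity.* Let $|q\pm q'|<1$ and $\alpha(x_i)=\kappa\xi_iq'$. The processes $(x_i\pm\alpha(x_i),\xi_i)$ have the same distribution as the original one. Let $w^\pm$ attain their values of $N_Q(q\pm q')$. Apply Proposition 2 to $u^\pm=(q\pm q')\cdot x+w^\pm$, where $E$ consists of the data points in $Q$ and of $Q^c$, on which we put $\alpha=0$. Then
$$N_Q(q)\ge\sum_{x_i\in Q}\Big(\kappa\xi_i^2|q'|^2-|\xi_i|e(x_i)+\frac12\sum_\pm\xi_iw^\pm(x_i\pm\alpha(x_i))\Big).$$
Take expectations and let $Q$ grow. The terms due to $\partial Q$ are $o(|Q|)$, and therefore
$$\Psi(q)\ge\tfrac12(\Psi(q+q')+\Psi(q-q'))+(\kappa-C\kappa^2)|q'|^2 .$$
A small $\kappa$ gives (a).

*Lower bound.* For each cube $Q$ of a fixed grid of side $s$ choose $q_Q\in\delta\mathbb Z^d$ with $|q_Q|<1$ such that, on $Q$,
$$|q_Q-\nabla(u*\varphi_b)|\le C\delta,\qquad|q_Q|\le|\nabla(u*\varphi_b)| .$$
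Let $w_Q$ attain $N_Q((1-\delta)q_Q)$, and put $u^\sharp=(\bar u+\sum_Qw_Q)/(1+C\delta)\in Lip(1)$. By (9) with $z=a$ and by (12), w.h.p. $\mu(w_Q)\ge s^d(\Psi(q_Q)-C/a)$ and $|\mu|(Q)\le Cs^d$ for all relevant $Q$ and $q_Q$. Since $\Psi$ is concave and radially decreasing,
$$\sum_Q\int_{B_t}w_Q\,d\mu\ge\int_{B_t}\Psi(\nabla u)-Cr^d/a-C(s^2+b)r^{d-1}.$$
As $|\nabla^2\bar u|\le C/b$, the function $\bar u$ is determined up to $C/a$ by its values, rounded to multiples of $1/a$, on a lattice of spacing $a^4$. So (10) gives $|\int_{B_t}\bar u\,d\mu|\le Cr^d/a$. The factor $1+C\delta$ costs at most $C\delta r^d$. $\square$

**Lemma 3** *Let $f\in Lip(1-\delta)$, and let $U$ maximize $\int_{B_1}\Psi(\nabla U)$ among all $U\in Lip(1)$ with $U=f$ off $B_1$. Assume $|U-W|\le4\epsilon$ on $B_1$, where $W\in Lip(l)$ and $\frac14\le l\le\frac12$. Then $|\nabla(U*\varphi_{\epsilon^2})|\le l+C\epsilon^{1/4}$ on $B_{1/4}$.*

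**Proof.** Continue the radial profile of $-\Psi$ beyond $1-1/j$ by its tangent plus a quadratic, add $j(|q|-1)_+^{2d}$, and mollify. This gives smooth radial functions $\Phi_j$ with $\nabla^2\Phi_j\ge c$ which converge to $-\Psi$ uniformly on the unit ball. For fixed $j$ the Hessian is comparable to $(1+|q|)^{2d-2}$. Hence the minimizer $U_j$ of $\int_{B_1}\Phi_j(\nabla U_j)$ with boundary values $f$ is smooth in the interior (Ladyzhenskaya and Ural'tseva (1968)). The $U_j$ are bounded in $W^{1,2d}$. By lower semicontinuity and uniqueness of $U$ they converge uniformly to $U$. So it suffices to treat $U_j$, with constants independent of $j$.

Write $q=\nabla U_j$, $e=q/|q|$, $H=\nabla^2U_j$ and $J=\nabla\Phi_j(q)=|J|e$. Then $\operatorname{div}J=0$ and $|J|\ge c|q|$, and $|J|\le C$ where $|q|\le\frac34$. Convexity, applied at $q$ and $\nabla f+\delta e$, gives $\delta|J|\le C+J\cdot(q-\nabla f)$. Hence $\int_{B_1}|J|\le C/\delta$.

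Let $\kappa=\epsilon^{1/4}$ and $l_i=l+(i+1)\kappa$. Let $r_i$ decrease from $\frac34$ to $\frac12$ in $12d+20$ equal steps, and put
$$Y_i=\int_{B_{r_i}\cap\{|q|>l_i\}}|J| .$$
Let $\zeta$ be a smooth cutoff between $B_{r_{i+1}}$ and $B_{r_i}$. Let $\omega=\omega(|q|)$ increase smoothly from $0$ at $l_i$ to $1$ at $l_{i+1}$, with $\omega'\le2/\kappa$. Test $\operatorname{div}\partial_kJ=0$ with $\zeta^2\omega e_k$ and sum over $k$. With $P=\omega'ee^T+\omega|q|^{-1}(I-ee^T)$, an integration by parts gives
$$\int\zeta^2\operatorname{tr}(\nabla^2\Phi_j(q)HPH)=\int\omega\,J^T\nabla^2(\zeta^2)e+\int J\cdot\nabla(\zeta^2)\operatorname{tr}(PH).$$
Let $H^\perp$ be the compression of $H$ to $e^\perp$. The trace on the left is at least $c\omega'|He|^2+|J|\omega|q|^{-2}|H^\perp|^2$, while $|\operatorname{tr}(PH)|\le\omega'|He|+C\omega|H^\perp|/|q|$. By Young's inequality,
$$\int\zeta^2\omega'|He|^2\le C\int_{B_{r_i}}(\omega|J|+\omega'|J|^2)\le CY_i/\kappa .$$

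Next test $\operatorname{div}J=0$ with $(U_j-W)\zeta\omega$. Where $\omega>0$ we have $J\cdot(q-\nabla W)\ge\kappa|J|$, and $\nabla|q|=He$. Thus
$$\kappa Y_{i+1}\le C\epsilon\Big(Y_i+\int\zeta|J|\omega'|He|\Big)\le C\epsilon Y_i/\kappa .$$
So $Y_{i+1}\le C\sqrt\epsilon\,Y_i$. Since $Y_0\le C\epsilon^{-4d-8}$, the last $Y_i$ is at most $C\epsilon^{2d+2}$. The assertion follows from $|q|\le C|J|$ and $\varphi_{\epsilon^2}\le C\epsilon^{-2d}$. $\square$

Let $R$ be the smallest power of $8$ above $2a^{12}$. Call a data point *long* if it belongs to a tight pair of $u_+$ or $u_-$ of length greater than $R$. Put
$$T=\mathbf ES+v^2n .$$

**Lemma 4** *The expected number of long points is at most $KT$.*

**Proof.** Fix $\tau=\pm$, write $u=u_\tau$, and work on the events of (4) and Lemma 2. Let $r_0$ be the largest power of $8$ below $\lambda^{-1/2}/a$. By (2), $r_0\ge R$. Call a node *good* if the ball of radius $r_0$ about it lies in $D$ and $|w_\tau|\le\epsilon r_0$ on this ball. As $w_\tau\in Lip(2)$, the number of other nodes is at most
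$$Cnr_0/\ell+C\epsilon^{-d-2}r_0^{-2}\|w_\tau\|_2^2\le K(hn+\lambda n+\lambda\|w_\tau\|^2).$$
By (3), Proposition 1 and Lemma 1, its expectation is at most $KT$.

Take a good node as origin. Let $r\in[R,r_0]$ be a power of $8$, and assume
$$|u-W|\le\epsilon r\text{ on }B_r\quad\text{for some }W\in Lip(l),\ \tfrac14\le l\le\tfrac12 .\tag{13}$$
This holds for $r=r_0$ with $W=\theta_\tau$ and $l=\frac14$. We show that (13) then holds for $r/8$ and $l+C\epsilon^{1/4}$.

Subtract $u(0)$ from $u$ and $W$. Let $U\in Lip(1)$ maximize $\int_{B_{r/2}}\Psi(\nabla U)$ subject to $U=\bar u$ off $B_{r/2}$. The function $\tilde u=(1-1/a)U^\sharp+W/a$ belongs to $Lip(1-1/(2a))$ and satisfies $|\tilde u-u|\le2\epsilon r/a$ on $B_r\setminus B_{r/2}$. Put
$$\zeta(x)=\exp\big(-(|x|-r/2)_+/(4\epsilon r)\big).$$
Then $u+\zeta(\tilde u-u)$ has gradient at most one on $B_r$, and on $\partial B_r$ it differs negligibly from $u$. After a negligible change, made by truncation, it can be continued by $u$ and used in (6). This gives
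$$\int_{B_r}\zeta(\tilde u-u)\,d\mu\le C\lambda r_0r^{d+1}+1\le Cr^d/a .$$

At a further cost $Cr^d/a$ we may round $|x|$ up to an integer in $\zeta$. Then $\zeta1_{B_r}$ becomes a convex combination of indicators of balls $B_t$. By Lemma 2 we may replace $\tilde u$ by $U^\sharp$ at the same cost. Since $U=\bar u$ off $B_{r/2}$, Lemma 2 and the optimality of $U$ yield
$$c\int|\nabla(U-\bar u)|^2\le\int_{B_{r/2}}(\Psi(\nabla U)-\Psi(\nabla\bar u))\le Cr^d/a .$$
By Poincaré's inequality and Lipschitz continuity, $|U-\bar u|\le Cra^{-1/(d+2)}=C\epsilon^2r$. So $|U-u|\le C\epsilon^2r$ on $B_{r/2}$. Lemma 3, rescaled to $B_{r/2}$, now gives (13) for $r/8$.

There are $O(\log n)$ steps and $\epsilon^{1/4}=\log^{-2}n$, so $l$ stays below $\frac12$ and (13) holds for $r=R$. Along a tight pair $u$ has slope one. Hence no point in the cell of a good node belongs to a tight pair of $u$ longer than $R$, and (4) completes the proof. $\square$

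We come to the main step. Let $\rho\in[4R,8R)$ be a dyadic fraction of $\ell$, and consider a product partition of $D$ into boxes with sides $\rho$ or $2\rho$. Let $\mathcal Q$ be the $\sigma$-field generated by the box of each $x_i$, the sign of each $\xi_i$, and the sum of the marks in each box. Put $Z=F_+-F_-$.

**Lemma 5** $\ \mathbf E\operatorname{Var}(Z\mid\mathcal Q)\le KT$.

**Proof.** We may assume that each box contains between $c\rho^d$ and $C\rho^d$ points of each sign. Given $\mathcal Q$, the states $\omega_B$ of the boxes (positions and marks) are independent. Colour the boxes with $2^d$ colours by parity, so that boxes of one colour have distance at least $\rho$. Let $I$ be a set of boxes of one colour, and let $\mathcal G$ be generated by $\mathcal Q$ and the states of the boxes not in $I$. With $Z_B=\mathbf E\{Z\mid\mathcal G,\omega_B\}$ we shall prove
$$\sum_{B\in I}\mathbf E\operatorname{Var}(Z_B\mid\mathcal G)\le KT .\tag{14}$$

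This suffices. By the Efron–Stein inequality we may condition on all colours but one. Let $I$ contain each box of the remaining colour independently with probability $y$. A term of order $k$ in the Hoeffding decomposition of $Z$ contributes to the sum in (14) with probability $ky(1-y)^{k-1}$. So the expected conditional variance is the integral of the mean of this sum against $dy/y$ over $(0,1)$. The range $y\le1/n$ contributes at most $K$, because a change of state with fixed sum of marks changes $Z$ by at most $C\rho$ times the sum of the absolute marks involved.

*Step 1: positions.* Fix an index $j$ and a coordinate direction. In each box $B\in I$ with at least $j$ points, let $x$ be this coordinate of the $j$-th point and $t$ its absolute mark. Let $k$ be the number of points of the same sign in $B$, and $\bar t$ the mean of their absolute marks. When we vary $t$, we change each of the other $k-1$ absolute marks by $-1/(k-1)$ times as much.

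Given all remaining coordinates, $x$ and $t$ are independent and $x$ is uniform on an interval. On an interval $(0,t^*)$ the variable $t$ has a density
$$f(t)\propto\exp\big(-k(t-\bar t)^2/(2k-2)\big).$$
If $\bar t\le2$, then $\int_t^{t^*}f\le Cf(t)$. Define
$$\psi_B=\kappa\,(Z_B-\mathbf E_xZ_B)\,1_{\{t\le\log n,\ \bar t\le2\}},\qquad\alpha_B=-\int^x\psi_B\,dx,\qquad\Xi_B=\frac1{f(t)}\int_t^{t^*}f\psi_B\,dt ,$$
where the first integral starts at the left end of the interval. We take $\kappa\le1/(4\rho\log n)$. Then $|\psi_B|\le1$, and $x\pm\alpha_B$ stays in the interval. Put $N_B=\mathbf E\psi_B^2+n^{-2}$.

Let $\Lambda$ be $F_+$ or $F_-$ as a function of $\omega_B$, with the other boxes frozen at arbitrary positions and marks. At $t=0$ it does not depend on $x$, and $\mathbf E_x\psi_B=0$. Integration by parts therefore gives
$$\mathbf E\{\alpha_B\partial_x\Lambda\}=\mathbf E\{\psi_B\Lambda\}=\mathbf E\{\Xi_B\partial_t\Lambda\}.\tag{15}$$

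To pass to finite displacements, let $y$ have a density $g$, and let $\Delta(y)$ satisfy $|\Delta|\le K$, $g|\Delta|\le1$ and $g\Delta^2\le N$. If $\Lambda'$ has total variation at most $K$, then
$$\begin{aligned}\mathbf E|\Lambda(y+\Delta)-\Lambda(y)-\Delta\Lambda'(y)|&\le K\sup_z\int g|\Delta|1_{\{|y-z|\le|\Delta|\}}dy\\&\le K\int_{-K}^K\min(1,N/|y|)\,dy\le K(N+n^{-2}).\end{aligned}\tag{16}$$
By the Cauchy–Schwarz inequality, $\pm\alpha_B$ and $\pm\Xi_B$ satisfy these assumptions with $N=2\rho\,\mathbf E_x\psi_B^2$ and $N=C\,\mathbf E_t\psi_B^2$, respectively.

The condition on $\Lambda'$ holds as well. In $t$, the function $\Lambda$ is convex with slope at most $C\rho$. In $x$, it is $t$-Lipschitz, and by (7) it is touched from above by functions of the form $\text{const}+\sum_y\gamma_y|\cdot-y|$ with $\gamma_y\ge0$ and $\sum_y\gamma_y=t$. So it becomes concave after subtraction of $t(x^2+\sum_y|\cdot-y|)$, where $y$ runs over the at most $K$ other sites within distance one of $B$.

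By (15) and (16) we can replace the displacement of $x$ by that of $t$, one box at a time. Convexity in the marks and (15) then give
$$\mathbf EF_\pm(x\pm\alpha)\ge\mathbf EF_\pm(t\pm\Xi)-K\sum_BN_B\ge\mathbf EF_\pm\pm\sum_B\mathbf E\{\psi_BF_\pm\}-K\sum_BN_B ,$$
where all boxes in $I$ are displaced simultaneously. On the other hand, Proposition 2, applied to the set of sites, gives
$$F_+(x+\alpha)+F_-(x-\alpha)\le2F_0+8\log n\sum_B\frac{\alpha_B^2}{|\alpha_B|+\mathrm{nn}} .$$
Here $\mathrm{nn}$ is at least the minimum of $1$ and the distances from $x$ to the coordinates of the nearby sites. By the last integral in (16), each summand has expectation at most $KN_B$. Combining the two displays with Proposition 1, we obtain
$$\kappa^{-1}\sum_B\mathbf E\psi_B^2=\sum_B\mathbf E\{\psi_BZ\}\le\mathbf ES+K\sum_BN_B .$$
This $K$ does not depend on $\kappa$, so we can choose $\kappa^{-1}\ge2K$ to be a power of $\log n$. The indicator in $\psi_B$ equals one w.h.p. Let $\bar Z_B$ be the mean of $Z_B$ over all positions in $B$. Summing over $j$ and the directions and using the Efron–Stein inequality, we conclude
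$$\sum_{B\in I}\mathbf E(Z_B-\bar Z_B)^2\le KT .\tag{17}$$

*Step 2: marks.* Put
$$\mathcal E_B=\mathbf E(Z_B-\bar Z_B)^2+\mathbf P\{B\text{ contains a long point}\}+n^{-2}.$$
By (17) and Lemma 4 it remains to show $\mathbf E\operatorname{Var}(\bar Z_B\mid\mathcal G)\le K\mathcal E_B$.

Let $x_i,x_j\in B$ with $\xi_i>0>\xi_j$. Let $\Omega_{ij}$ be the set of positions in $B$ such that $|x_i-x_j|\le\eta$ and
$$|y-x_i|+|x_i-y'|>|y-y'|+2\eta\tag{18}$$
for all other sites $y,y'$ within distance $R$ of $B$. This set is determined by $\mathcal G$, since $\rho>R$. Each of the at most $K$ pairs $y,y'$ excludes for $x_i$ an ellipsoid of volume at most $C\rho(\rho\eta)^{(d-1)/2}$. So for a suitable $\eta=1/K$ the set $\Omega_{ij}$ has probability at least $1/K$.

On $\Omega_{ij}$, if $x_i$ and $x_j$ are not long, the pair $(x_i,x_j)$ is tight for both $u_+$ and $u_-$. Indeed, otherwise $\gamma_\pm$ charges pairs $(x_i,y')$ and $(y,x_j)$ with $y,y'$ as in (18). Then
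$$u_\pm(y)-u_\pm(y')\ge|y-x_j|-\eta+|x_i-y'|>|y-y'| ,$$
which is impossible.

Let $\partial_{ij}$ be the derivative in the direction $e_{ij}=e_i-e_j$ of the vector $\xi$ of marks in $B$. Since $\partial_{ij}F_\pm=u_\pm(x_i)-u_\pm(x_j)$, on $\Omega_{ij}$ we have $|\partial_{ij}Z|\le2\eta$, and $\partial_{ij}Z=0$ unless $B$ contains a long point. So the mean $Z_B^{ij}$ of $Z_B$ over $\Omega_{ij}$ satisfies
$$\mathbf E(\bar Z_B-Z_B^{ij})^2+\mathbf E(\partial_{ij}Z_B^{ij})^2\le K\mathcal E_B .\tag{19}$$

Given $\mathcal G$, the vector $\xi$ is standard normal restricted to a convex subset of a hyperplane. Adding $y=\sum s_{ij}e_{ij}$ with $0\le s_{ij}\le\eta'$ maps this set into itself. For a suitable $\eta'=1/K$ the density of $\xi+y$ is at most three times that of $\xi$, apart from the negligible event that some mark exceeds $\log n$ in absolute value. Hence (19) implies
$$\mathbf E(\bar Z_B(\xi+y)-\bar Z_B(\xi+y'))^2\le K\mathcal E_B$$
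whenever $y$ and $y'$ differ in a single $s_{ij}$.

Let $\tilde Z(\xi)$ be the mean of $\bar Z_B(\xi+y)$ over all $s_{ij}\in[0,\eta']$. Telescoping gives $\mathbf E(\tilde Z-\bar Z_B)^2\le K\mathcal E_B$. Moreover $\eta'\partial_{ij}\tilde Z$ is a mean of such differences, so $\mathbf E(\partial_{ij}\tilde Z)^2\le K\mathcal E_B$. Every difference of two unit vectors is a sum of at most two vectors $\pm e_{ij}$. Thus the gradient within the hyperplane satisfies $\mathbf E|\nabla\tilde Z|^2\le K\mathcal E_B$. Finally, $\operatorname{Var}\tilde Z\le\mathbf E|\nabla\tilde Z|^2$ for a standard normal distribution restricted to a convex set (Brascamp and Lieb (1976)). This proves (14). $\square$

**Lemma 6** *Fix a coordinate direction, and let $\partial_i$ be the derivative with respect to this coordinate of $x_i$. Let $\chi$ be a Lipschitz function with $|\chi|+|\nabla\chi|\le Cv$ which vanishes on the faces of the boxes orthogonal to this direction. Then*
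$$\Big|\mathbf E\sum_i\chi(x_i)u_0(x_i)\,\partial_iZ\Big|\le Kv\sqrt{nT}.$$

**Proof.** Fix marks such that no nonempty subsum vanishes, which holds almost surely. The values of a maximizer $u_0$ on a component $\mathcal C$ of its graph of tight pairs can be shifted slightly in both directions. Hence
$$\sum_{x_i\in\mathcal C}\xi_i=\lambda\sum_{z\in\mathcal C}u_0(z),$$
and $\mathcal C$ contains a node. Two maximizers agree at the nodes, and a pair which is tight for their average is tight for both. So the values $U_i=u_0(x_i)$ are unique, and therefore continuous in the positions.

Choose a spanning tree of each component. Let $l(x,y)$ be the signed sum of the edge lengths on the path between $x$ and $y$, so that $l(x,y)=u_0(x)-u_0(y)$. Up to a term depending only on the marks, $U_i$ is the mean of $l(x_i,z)$ over the nodes $z\in\mathcal C$. There are finitely many such formulas. So $U_i$ is Lipschitz in the positions, and almost everywhere it has the derivatives of the formula in force. In particular $|\partial_iU_i|\le1$.

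For $i\ne j$ the product $\partial_jU_i\,\partial_iU_j$ vanishes unless both points lie in one component. In that case it is the mean over $z,z'\in\mathcal C$ of $\partial_jl(x_i,z)\,\partial_il(x_j,z')$. This term vanishes unless the path from $z$ to $z'$ visits first $x_j$ and then $x_i$. It then equals $-b_ib_j$, where $b_i=\partial_il(z',z)\in[-2,2]$. Write $\chi_i=\chi(x_i)$. The sum of $-\chi_i\chi_jb_ib_j$ over these pairs is
$$\tfrac12\sum_i\chi_i^2b_i^2-\tfrac12\Big(\sum_i\chi_ib_i\Big)^2\le2\sum_{x_i\in\mathcal C}\chi_i^2 .$$

Let $V_i=\chi_iU_i$ and $P=\sum_i\partial_iV_i$. Since $V_i$ vanishes on the relevant faces, integration by parts within the boxes gives $\mathbf E\{P\mid\mathcal Q\}=0$ and $\mathbf E\sum_iV_i\partial_iZ=-\mathbf E\{PZ\}$. It also gives
$$\mathbf EP^2=\mathbf E\sum_{i,j}\partial_jV_i\,\partial_iV_j\le Cv^2\Big(n+\mathbf E\sum_iU_i^2\Big)\le Kv^2n ,$$
where we used (5) and Lemma 1. The Cauchy–Schwarz inequality and Lemma 5 yield the assertion. $\square$

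**Proof of Theorem 1.** In the first part of the proof we show $T\le Kv^2n$. Put $V=u_0\nabla\theta$ and $e=(x-y)/|x-y|$. If $q$ is the mean of $\nabla\theta$ over the segment between $x$ and $y$, then
$$\theta(x)-\theta(y)=q\cdot e\,(u_0(x)-u_0(y)+\mathrm{sl}(x,y)).$$
By (3) it follows that
$$|\theta(x)-\theta(y)-e\cdot(V(x)-V(y))|\le v\,\mathrm{sl}(x,y)+v\sqrt\lambda\,|x-y|\,(|u_0(x)|+|u_0(y)|).$$

We integrate this with respect to $\gamma_\pm$. On its support $|x-y|\le2(|w_\pm(x)|+|w_\pm(y)|)$, because the pairs are tight and $|\nabla\theta|\le\frac14$. In $\int e\cdot(V(x)-V(y))\,d\gamma_\pm$ the coefficient of $V(x_i)$ is almost surely $\nabla_{x_i}F_\pm$, by (7). The nodes contribute at most $v\lambda\|u_0\|\|w_\pm\|$. By Proposition 1, Lemma 1, (5) and the Cauchy–Schwarz inequality, w.h.p.
$$S\le\sum_iV(x_i)\cdot\nabla_{x_i}Z+vS+Kv\sqrt{n(S+v^2n)} .\tag{20}$$

For the $k$-th coordinate $x^{(k)}$ split $\partial_k\theta$ into
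$$\sin^2\Big(\frac{\pi x^{(k)}}{2\rho}\Big)\partial_k\theta,\qquad\cos^2\Big(\frac{\pi x^{(k)}}{2\rho}\Big)1_{\{\rho\le x^{(k)}\le\ell-\rho\}}\partial_k\theta$$
and a remainder. Lemma 6 applies to the first function with the partition into cubes of side $2\rho$. It applies to the second with this partition shifted by $\rho$ in direction $k$. The remainder is supported within distance $\rho$ of $\partial D$, so w.h.p. it contributes at most $Kv\sqrt{n/\ell}\sqrt n\le Kv^2n$. Taking expectations in (20) gives $T\le Kv\sqrt{nT}$, that is, $T\le Kv^2n$. By Proposition 1 and Lemma 1,
$$\mathbf E\|w_+\|^2\le Kv^2n/\lambda .\tag{21}$$

In the second part we compare $u_+$ with $\hat u=m_n(\cdot/\ell)/\lambda$, extended to a function in $Lip(1)$. Let $\tilde u$ be $u_+$ truncated at $\pm\beta_n/\lambda$. Since $|\theta|\le L/\lambda$ and $\beta_n\ge2L$, we have $|\tilde u-\theta|\le|w_+|$ and $|\tilde u-u_+|\le\lambda w_+^2/L$. The optimality of $m_n$ in the convex set $\mathcal F_n$, followed by (6), gives w.h.p.
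$$\lambda\sum_i(\hat u-\theta^*)(x_i)\,(\hat u-\tilde u)(x_i)\le\mu(\hat u-\tilde u)\le\lambda\|w_+\|\,\|\hat u-u_+\|+K\lambda(n+\|w_+\|^2).$$
Put $y^2=n+\|\hat u-\theta\|^2$ and $z^2=\|w_+\|^2+v^2n/\lambda\ge n$. By (3) and (5) the last display implies $y^2\le K(yz+z^2)$, hence $y^2\le Kz^2$. Consequently, by (21),
$$\mathbf E\int_{[0,1]^d}|m_n-m|^2dx=\frac{\lambda^2}n\,\mathbf E\|\hat u-\theta^*\|_2^2\le K\lambda v^2\le K(\lambda^2+h^{2p}).$$
This is the assertion. $\square$

# 5 Conclusion

For uniform design, Gaussian errors and $d\ge4$, the slow rates known for Lipschitz least squares can be improved by a power of $n$ through the choice of the Lipschitz constant alone. With $M_n=n^{(2-p)/(d(2+p))}$ the same quadratic program achieves $n^{-4p/(d(p+2))}$ up to a logarithmic factor, which is the minimax rate in dimension four. We made no attempt to optimize the power of the logarithm. Other designs and error distributions remain open. So does the case $d=3$, where the factor $r^{2-d/2}$ in the proof of Lemma 1 is unbounded.
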